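# Jittered Tiered Reward: Designing Rewards for Provably Fast Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward designer can often rank states into tiers of progress without knowing the dynamics. Zhou et al. (2022) proposed spacing the rewards of these tiers exponentially, and left open whether this makes learning asymptotically faster. We answer the question for stochastic tasks in which the agent can always avoid losing a tier. First, we show that the inequality defining Tiered Reward, adjusted for the probability of a descent, is a threshold. Above it, the learning time of ordinary Q-learning depends only on the states reachable without descending. Below it, every learner can need time linear in the whole state space. Next, we show that all nonpositive rewards determined by the tier, including Tiered Reward, can still be exponentially slow. Finally, we introduce Jittered Tiered Reward, an environment-independent reward that removes this obstruction. Its learning time is linear in the total size of the subtasks along one route to the goal, and no learner can improve this dependence.

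## 1 Introduction

In reinforcement learning (RL), two rewards can specify the same behavior and differ greatly in how long that behavior takes to learn. A designer who knew the dynamics could optimize the reward for speed. Usually she knows only that some states show more progress than others. We study the resulting design problem: *given only a ranking of states, which rewards make an ordinary learner fast?*

Zhou et al. (2022) suggested Tiered Reward, in which each tier costs more than $1/(1-\gamma)$ times the tier above it. They proved a Pareto-optimality guarantee and observed fast learning in experiments. They left two problems open: proving an asymptotic speedup, and handling the exponential range of the rewards.

An optimistic learner can waste time in two ways. It can search lower tiers for a shortcut, or it can keep comparing equally good ways up. We show that exponential spacing is what prevents the first. It does not prevent the second, because two ways out of each of $k$ tiers can produce about $2^k$ routes.

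Our remedy is to perturb each reward once, at random, on the scale of its own tier. The perturbation selects a way out of the tier, and the spacing keeps later tiers from overturning that choice. A flat learner then commits to one route, as a hierarchical learner would.

| Reward | Worst-case learning time scales with | Results |
|---|---|---|
| Spacing below the threshold | all states | 4.2 |
| Tiered Reward | states reachable without descending | 4.1, 5.1 |
| Jittered Tiered Reward | subtasks along one route | 5.3, 5.4 |

We make three contributions. First, we identify the spacing at which learning becomes independent of the size of the state space. Second, we give a reward that is exponentially faster than Tiered Reward for the same unmodified learner; this is our main result, Theorem 5.3. Third, we show that the exponential range cannot be removed from tier-only rewards, but that logarithmically many bits per Q-value suffice.

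## 2 Related Work

**Reward design for fast learning:** Koenig and Simmons (1993) proved that action penalties make deterministic goal-reaching polynomial in the number of states. Sowerby et al. (2022) optimize rewards using the dynamics. Zhai et al. (2022) count synchronous value-iteration sweeps in deterministic tasks with one-way subgoals. Laud and DeJong (2003) and Laidlaw et al. (2023) explain shaping through a short lookahead horizon, and analyze algorithms built around that horizon.

The closest guarantee is that of Gupta et al. (2022). They modify UCBVI to use a supplied approximation of the optimal value function, and prune states that lie behind provably suboptimal actions. Theorem 4.1 also works by pruning, but needs neither the approximation nor the modified learner. Theorem 5.3 goes beyond pruning for a fixed reward: in the example of Theorem 5.1, exponentially many states lie on optimal paths.

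**Hierarchy and tie-breaking:** The policy selected by our reward is recursively optimal in the sense of Dietterich (2000). Wen et al. (2020) prove gains for learners that use a hierarchy explicitly. Isolating an optimum by random weights is due to Mulmuley et al. (1987), and Li et al. (2020) perturb rewards to create action gaps. Their gap shrinks with the number of states. We need one that does not, and prove it along the chosen trajectory (Lemma E.1).

**Analysis of optimistic learners:** Our proofs adapt the monotonicity of real-time dynamic programming (Barto et al., 1995) and the explore-or-exploit argument (Kearns and Singh, 2002; Strehl et al., 2009). Q-learning has been analyzed with very large initial values (Even-Dar and Mansour, 2001), bonuses (Jin et al., 2018), and randomized exploration (Singh et al., 2026). Those bounds depend on the whole state space and on the reward range. Ours depend on neither.

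## 3 Problem Setting

Consider a finite MDP with $A$ actions, start state $s_0$, and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. The states are partitioned into tiers $S_1,\dots,S_k$, with $s_0\notin S_k$. The goal states $S_k$ are terminal, and other states may be terminal too. Terminal states have value zero.

Rewards are paid on entering a state, and we write them as costs $c_i=-r_i$. A *tier-only reward* has
$$c_1\ge\dots\ge c_{k-1}>c_k=0 .$$
Put $c(s)=c_i$ for $s\in S_i$. The action penalty is $c_1=\dots=c_{k-1}=1$. Tiered Reward, with the goal reward $0$ used in the experiments of Zhou et al., is the condition $c_{i-1}>Hc_i$.

**Definition 3.1.** $p$-Ratchet MDP: A transition *descends* if it enters a lower tier and *ascends* if it enters a higher one. An action is *safe* at a state if it cannot descend. The *core* $K$ is the set of non-goal states reachable from $s_0$ by safe actions. For $p\in(0,1]$, the MDP is a *$p$-Ratchet MDP* if

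- every core state is nonterminal and has a safe action, and
- every unsafe action at a core state descends with probability at least $p$.

Nothing is assumed outside the core. Neither the designer nor the learner knows which actions are safe. In deterministic tasks the second condition holds with $p=1$. It also holds in stochastic tasks where progress cannot be undone, such as Flag Grid.

**Definition 3.2.** Climbing time and width: The *climbing time* $D$ is the least integer such that, from every core state, some safe policy ascends within $D$ expected steps. The *chamber* of a core state consists of the states reachable from it by safe actions without leaving its tier. For a safe deterministic stationary policy $\pi$, let $X(\pi)$ be the union of the chambers of the non-goal states that $\pi$ can reach from $s_0$. The *width* is $W=\max_\pi|X(\pi)|$.

Always $W\le|K|\le|S|$. In a deterministic task whose chambers have at most $m$ states, $W\le km$, while $|K|$ can be exponential in $k$.

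The learner runs $n$ episodes from $s_0$. Each ends at a terminal state or after $2L$ steps. Put $T=2Ln$. By *Q-learning* we mean the greedy, zero-initialized, constant-step-size algorithm. With $V_t(s)=\min_aQ_t(s,a)$, it chooses a minimizing action $a_t$ at $s_t$, observes a successor $s'_t$ and a cost $\ell_t$, and sets
$$Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\big(\ell_t+\gamma V_t(s'_t)\big).$$
Ties are broken arbitrarily unless stated otherwise.

We measure learning in two ways. An episode *fails* unless it reaches a goal without descending; this measure does not involve the reward. For the second measure, let $Q^*,V^*$ be the optimal discounted costs. Playing $a$ at $s$ is an *$\varepsilon$-mistake* if
$$Q^*(s,a)\ge V^*(s)+\varepsilon c(s).$$
An episode is *$\varepsilon$-flawed* if one of its first $L$ steps is such a mistake. The tolerance is relative, so it is equally demanding in every tier.

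Our upper bounds use parameters satisfying
$$0<\varepsilon\le\tfrac14,\qquad L\ge H\ln\frac{16H}{\varepsilon},\qquad 0<\alpha\le\alpha_0:=\frac{p^2\varepsilon^2}{10^7H^6\ln T}.\tag{1}$$

## 4 Fast Learning with Tiered Reward

**Theorem 4.1** (Exponential spacing is sufficient). *Assume (1) and $pc_{i-1}\ge(H+\varepsilon)c_i$ for $2\le i\le k-1$. In every $p$-Ratchet MDP, the expected number of $\varepsilon$-flawed episodes of Q-learning is*
$$O\!\left(\frac{|K|AH^3}{\alpha\varepsilon^2}\right).$$
*If also $H\ge8D$ and $L\ge12kD\lceil\log_2n\rceil$, the same bound holds for failed episodes.*

At $\alpha=\alpha_0$ the bound grows only logarithmically with $T$. It involves neither $|S|$ nor the range $c_1/c_{k-1}$.

The proof is in Appendix B. The idea is that safe play from tier $i$ costs at most $Hc_i$ in total, while one unsafe action costs at least $pc_{i-1}$ in expectation. The learner can therefore reject an unsafe action without learning what lies behind it. With smaller spacing this is no longer possible.

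**Theorem 4.2** (Exponential spacing is necessary). *Suppose a tier-only reward has $pc_{i-1}<Hc_i$ for some $2\le i\le k-1$. There are $\varepsilon,\kappa>0$, depending only on the reward, $p$, and $\gamma$, such that the following hold whenever $2\le n\le\kappa N$ and $L\ge2$. Both parts concern $p$-Ratchet MDPs with $N+3$ states, two actions, and $|K|=1$.*

*(a) For every learner, some such MDP forces at least $pn/4$ $\varepsilon$-flawed episodes in expectation.*

*(b) In one such MDP the optimal policy never descends, yet Q-learning with $\alpha\le\kappa/\ln n$ fails in at least $p\big(n-1-1/(\kappa\alpha)\big)$ episodes in expectation.*

The proof is in Appendix C. Apart from the case of equality, the threshold is thus $pc_{i-1}>Hc_i$. For $p=1$ this is exactly the definition of Tiered Reward.

In the MDP of part (b), take $\alpha$ of order $1/\log n$ and $L$ of order $\log n$, with suitable constants. The reward below the threshold then gives $\Omega(n)$ failures, and any reward above it gives $O(\log n)$. For $k\ge3$ the action penalty is always below the threshold.

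## 5 Jittered Tiered Reward

### 5.1 The Limit of Tier-Only Rewards

No choice of tier values removes the dependence on the core.

**Theorem 5.1** (Tier-only rewards can be exponentially slow). *Let $d=k-2\ge3$. There is a deterministic $1$-Ratchet MDP with three actions, $D=1$, $W=d$, and $|K|=2^d-1$ such that, for every tier-only reward, all $\gamma,\alpha\in(0,1)$, and $2L\ge d$:*

*(a) Q-learning fails in at least $(n-2)/3$ of its first $n$ episodes, for all $n\le2^{d-1}$.*

*(b) With uniformly random tie-breaking and $j=\lfloor d/3\rfloor$, the probability that any of its first $2^j$ episodes reaches a goal is at most $(8/9)^j$.*

The MDP is a binary tree with a pit beside every node (Appendix D). The less explored branch always looks cheaper, so the learner keeps leaving routes it has partly learned.

### 5.2 Committing to One Route

**Definition 5.2.** Jittered Tiered Reward: Choose tier costs with $c_{i-1}\ge\rho c_i$. Before learning, draw independent uniform numbers $\xi(s,a)\in[0,1]$ and keep them fixed. The *Jittered Tiered Reward with ratio $\rho$* is
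$$R(s,a,s')=-c(s')-\xi(s,a)\,c(s).$$

Each $\xi(s,a)$ can be drawn when its pair is first played. The construction uses the tier labels but not the transition model.

**Theorem 5.3** (Learning at the rate of one route). *Let $\delta\in(0,1)$ and $\varepsilon=\delta/(16kAH)$. Assume (1), $L\ge kH$, and $\rho\ge32H^2/(p\varepsilon)$. In every $p$-Ratchet MDP with $12D\lceil\log_2(2k/\delta)\rceil\le H$, the expected number of failed episodes of Q-learning with Jittered Tiered Reward is at most*
$$\delta n+O\!\left(\frac{WAH^3}{\alpha\varepsilon^2}\right).$$
*The expectation includes the draw of $\xi$. At $\alpha=\alpha_0$, the second term is $W\cdot\mathrm{poly}(k,A,H,1/p,1/\delta)\log T$.*

Neither the reward nor the step size depends on $W$, $|K|$, or $|S|$. On the tree of Theorem 5.1, the expected fraction of failed episodes drops below $1/10$ within $\mathrm{poly}(k)$ episodes. Every tier-only reward needs $2^{\Omega(k)}$ episodes to achieve this.

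The proof is in Appendix E, and its outline is as follows. Each tier defines a local problem, which is to ascend cheaply. With high probability, the jitter gives its solution a clear action gap at every state on the resulting trajectory. All higher tiers together cost less than this gap. The learner can therefore reject the other exits without exploring beyond them.

Linear dependence on the width is the best possible.

**Proposition 5.4** (Width is necessary). *For every learner, even one that observes tiers, and every $1\le n\le(W-1)/2$, some $1$-Ratchet MDP with $k=3$, $A=2$, $D=2$, and width $W$ forces at least $n/4$ failures in expectation. The reward may be any function of the observed transitions, their tiers, and independent randomness.*

## 6 Numerical Precision and Other Learners

By Theorem 4.2, a tier-only reward needs range $c_1/c_{k-1}\ge(H/p)^{k-2}$ to give a guarantee independent of $|S|$. Clipping or compressing it below that range loses the guarantee. However, the learner can avoid storing large or tiny numbers by keeping each value in the units of its own tier.

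**Corollary 6.1** (Logarithmic precision). *Theorem 5.3 still holds if the learner stores $Q(s,a)/c(s)$, caps each update target at $\rho$ in these units, and rounds each updated entry down to a multiple of $\alpha\varepsilon/(256H^2)$. With $\alpha=\alpha_0$ and the smallest allowed $\rho$, an entry needs $O\big(\log\frac{kAH}{p\delta}+\log\log T\big)$ bits.*

The guarantees also extend to the other tabular learner tested by Zhou et al.

**Corollary 6.2** (RMAX). *Let $M=|K|$ in Theorem 4.1 and $M=W$ in Theorem 5.3. Both theorems hold for RMAX (Brafman and Tennenholtz, 2002) with sample threshold $m\ge C(M+\ln(AT))H^4/(p\varepsilon)^2$, where $C$ is an absolute constant. The $O(\cdot)$ term becomes $O(MAmH/\varepsilon)$.*

Both proofs are in Appendix F.

## 7 Conclusion

In Ratchet MDPs, exponential spacing is the condition under which a tier-only reward frees the learner from searching lower tiers. Adding jitter also frees it from searching alternative routes, and gives flat Q-learning the optimal dependence on the width.

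The results have three limits. The polynomial factors are large and have not been optimized. We do not cover function approximation, or slippery tasks in which a descent cannot be avoided. Finally, jitter can change which route is optimal, so we claim reliable goal-reaching for it and not Pareto-optimality.

## Appendix A: Lemmas for Both Rewards

Fix $\xi$ and write the cost as $\ell=c(s')+\xi(s,a)c(s)$. Set $B=H$ for a tier-only reward ($\xi=0$) and $B=2H$ with jitter. Throughout this appendix we assume (1) and
$$pc_{i-1}\ge(B+\varepsilon)c_i\qquad(2\le i\le k-1).\tag{2}$$
Put $\theta=\varepsilon/(16H)$ and $\eta=\theta/(8H)$. For a pair $z=(s,a)$, let $\mathcal TV(z)=\mathbb E[\ell+\gamma V(s')\mid z]$.

A safe action at $s\in K$ costs at most $(1-\gamma)Bc(s)$. It leads to a core or goal state with $c(s')\le c(s)$. By induction on value-iteration steps and on Q-learning updates,
$$0\le Q^*(z),\,Q_t(z)\le Bc(s)\qquad\text{for safe }z\text{ at }s\in K.\tag{3}$$
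The same bounds hold for the update targets of $z$, and for $V^*(s)$ and $V_t(s)$. By (2), an unsafe pair at $s$ has $Q^*\ge(B+\varepsilon)c(s)$. So unsafe actions in the core are $\varepsilon$-mistakes, and optimal actions there are safe.

We use three definitions. Here $\mathbb E_t$ conditions on the history through the choice of $a_t$.

- A set $X\subseteq K$ is *closed* if every safe transition from $s\in X$ to $s'\notin X$ has $Bc(s')\le\theta c(s)$. The core is closed.
- A step at a core state is *quiet* if its action is safe and
$$Q_t(s_t,a_t)\ge\mathbb E_t[\ell_t+\gamma V_{t+1}(s'_t)]-2\theta c(s_t).$$
- A learner that is greedy for nonnegative tables $Q_t$ is *$J$-settling on $X$* if both of the following hold with probability at least $1-1/T$:
  - **(O)** $V_t\le V^*+\varepsilon c/4$ on $X$ at all times;
  - **(N)** each pair at a state of $X$ is played in at most $J$ non-quiet steps.

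**Lemma A.1.** *Let $X$ be closed and the learner $J$-settling on $X$. The expected number of episodes whose first $L$ steps contain an $\varepsilon$-mistake at a state of $X$ is at most $6H(|X|AJ+1)/\varepsilon+1$.*

*Proof.* Define
$$d_t=Q^*(s_t,a_t)-Q_t(s_t,a_t),\qquad e_t=V^*(s'_t)-V_{t+1}(s'_t).$$
At a quiet step, the Bellman equation gives
$$d_t\le2\theta c(s_t)+\gamma\,\mathbb E_te_t,$$
and (3) gives $e_t\le Bc(s'_t)$. If the episode continues, greediness gives $e_t\le d_{t+1}$.

Fix an episode and let $\sigma$ be the time of its first mistake of the stated kind. Let $G$ be the event that $\sigma$ exists and the inequality in (O) holds at time $\sigma$. Condition on the history through $a_\sigma$, which determines $G$. On $G$, with $c=c(s_\sigma)$, we have $d_\sigma\ge3\varepsilon c/4$.

Let $P$ be the conditional probability that the episode contains a non-quiet step in $X$. If step $\sigma$ is non-quiet, then $P=1$. Otherwise, iterate the inequalities above until the state leaves $X$, or $L$ steps have been taken, or the next step is non-quiet. This stretch fits within the time limit and contains no descent. Hence
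$$\tfrac34\varepsilon c\le2\theta Hc+\theta c+\gamma^LBc+PBc\le\tfrac38\varepsilon c+PBc.$$
So $P\ge\varepsilon/(6H)$ on $G$.

The expected number of episodes with a non-quiet step in $X$ is at most $|X|AJ+n/T$. The sum of $\Pr(G)$ over episodes is therefore at most $6H(|X|AJ+1)/\varepsilon$. Violations of (O) add at most $n/T\le1$. ∎

**Lemma A.2.** *Q-learning is $J$-settling on every $X\subseteq K$, with $J=O(H^2/(\alpha\varepsilon))$.*

*Proof.* **Concentration.** Let $z$ be a pair at $s\in K$, and write $c=c(s)$. Suppose $z$ is played at times $t_1<\dots<t_N$ in $[t,t')$. Put $\lambda=(1-\alpha)^N$ and $\omega_j=\alpha(1-\alpha)^{N-j}$. Then $\sum\omega_j=1-\lambda$ and $\sum\omega_j^2\le\alpha$.

If $z$ is safe, let $Y_j$ be its update target at $t_j$, which has conditional mean $\mathcal TV_{t_j}(z)$. If $z$ descends with probability $q\ge p$, let $Y_j=(B+\varepsilon)c\,\mathbf 1\{\text{descent at }t_j\}/q$. By (2) this is at most the update target, and its conditional mean is $(B+\varepsilon)c$.

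In both cases $0\le Y_j\le3Hc/p$. By the Azuma–Hoeffding inequality,
$$\Pr\Big(\Big|\sum_j\omega_j(Y_j-\mathbb E_{t_j}Y_j)\Big|>\frac{\eta c}2\Big)\le2\exp\Big(-\frac{\eta^2p^2}{18H^2\alpha}\Big)\le2T^{-33}.$$
We apply this for each fixed $t_1$ and $N$, to whichever pair is played at $t_1$, giving plays that never occur zero noise. There are at most $T^2$ choices. So with probability at least $1-1/T$, for all $z$ and all $t\le t'$,
$$\Big|Q_{t'}(z)-\lambda Q_t(z)-\sum_j\omega_j\mathcal TV_{t_j}(z)\Big|\le\eta c\qquad(z\text{ safe}),\tag{4}$$
$$Q_{t'}(z)\ge\lambda Q_t(z)+(1-\lambda)(B+\varepsilon)c-\eta c\qquad(z\text{ unsafe}).\tag{5}$$
We work on this event, and use $1+\gamma H=H$.

**Optimism.** Suppose $V_u\le V^*+H\eta c$ on $K$ for all $u<t$. Applying (4) from time $0$ gives $Q_t(z)\le Q^*(z)+(\gamma H+1)\eta c$ for safe $z$. Optimal actions are safe, so $V_t\le V^*+H\eta c$. By induction, (O) holds.

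**Values are nearly monotone.** Let $\bar V_t=\max_{u\le t}V_u$. We show by induction on $t'$ that $V_{t'}\ge\bar V_{t'}-2H\eta c$ on $K$. For safe $z$ and $t\le t'$, the induction hypothesis and (4) give
$$Q_{t'}(z)\ge Q_t(z)+(1-\lambda)\big(\mathcal T\bar V_t(z)-Q_t(z)\big)-(2\gamma H+1)\eta c.\tag{6}$$
Applying (4) from time $0$ gives $Q_t(z)\le\mathcal T\bar V_t(z)+\eta c$. Substituting in (6),
$$Q_{t'}(z)\ge Q_t(z)-2H\eta c\ge V_t(s)-2H\eta c.$$
For unsafe $z$, (5) and $V_t(s)\le Bc$ give $Q_{t'}(z)\ge V_t(s)-\eta c$. Minimizing over actions and maximizing over $t$ completes the induction.

**Counting.** A safe update raises $V$ by at most $\alpha Bc\le\theta c$. A non-quiet safe step therefore has $\mathcal T\bar V_t(z)-Q_t(z)>\theta c$. Once $[t,t')$ contains $\lceil1/\alpha\rceil$ plays of $z$, we have $\lambda\le1/2$, and (6) yields
$$Q_{t'}(z)\ge Q_t(z)+\theta c/2-2H\eta c=Q_t(z)+\theta c/4.$$
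Apply this to every $\lceil1/\alpha\rceil$-th non-quiet play. By (3), there are at most $\lceil1/\alpha\rceil(4B/\theta+1)$ non-quiet plays of $z$.

For unsafe $z$, (5) gives $Q(z)>Bc$ after $\lceil\alpha^{-1}\ln(6H/\varepsilon)\rceil$ plays. By (3), it is never greedy again. This proves (N). ∎

**Lemma A.3.** *Let $H\ge8D$. From a core state, any agent takes at most $6D$ steps in expectation before it has ascended or selects an $\varepsilon$-mistake.*

*Proof.* Let the tier be $i$, and put $f=V^*/c_i$ on its core states. Consider ascending safely in $\tau$ steps, where $\mathbb E\tau\le D$, and then acting optimally. Jitter during the ascent costs at most $\tau c_i$, and entries into tier $i$ cost at most $(\tau-1)c_i$. Everything else costs at most $Bc_{i+1}\le c_i$. Thus $f\le2D$, and so $\gamma f\ge f-1/4$.

An action that is not a mistake is safe and satisfies
$$f(s)+\tfrac14\ge\mathbb E\big[\mathbf 1\{s'\in S_i\}(1+\gamma f(s'))\big]\ge\mathbb E\big[\mathbf 1\{s'\in S_i\}(f(s')+\tfrac34)\big].$$
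Take the potential equal to $f+3/4$ in tier $i$ and $0$ above it. It lies in $[0,3D]$ and falls by at least $1/2$ in expectation at each such step. Optional stopping gives the bound. ∎

## Appendix B: Proof of Theorem 4.1

Unsafe actions in the core are mistakes, so the first mistake of an episode occurs in $K$. Lemmas A.1 and A.2 with $X=K$ give the bound on flawed episodes.

By Lemma A.3, the expected time from any core state until a goal or a mistake is at most $6kD$. Apply Markov's inequality to consecutive blocks of $12kD$ steps. An episode is unflawed and still fails with probability at most $2^{-\lfloor L/(12kD)\rfloor}\le1/n$. This adds at most one failure in expectation. ∎

## Appendix C: Proof of Theorem 4.2

Put $\mu=pc_{i-1}$. Choose $v$ with $\mu<v<\min\{Hc_i,(1+\gamma)\mu\}$, and then $u\in(0,1)$ with $v=(1-u)(c_i+\gamma v)$. The start state lies in tier $i$ and has two actions:

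- *Wait* reaches the goal with probability $u$ and otherwise stays. Always waiting costs $v$.
- *Dive* reaches the goal with probability $1-p$. Otherwise it enters a uniformly random one of $x_1,\dots,x_N\in S_{i-1}$.

There is also a terminal pit in $S_{i-1}$. The core is $\{s_0\}$. For $x\le v$,
$$(1-u)(c_i+\gamma x)-x=(1-\gamma(1-u))(v-x)\ge(v-x)/H.\tag{7}$$

**(a)** At each $x_j$, choose one action independently and uniformly to lead to the goal. The other leads to the pit. Then $V^*(s_0)=\mu$.

Put $\varepsilon=\min\{1/4,(v-\mu)/(Hc_i)\}$. Waiting is an $\varepsilon$-mistake by (7), and so is entering the pit. If $n\le N/2$, a dive reaches a previously unseen $x_j$ with probability at least $p/2$. The learner then enters the pit with probability $1/2$. So each episode is flawed with probability at least $p/4$, and some fixed choice of actions attains this average.

**(b)** Now let both actions at every $x_j$ lead to the pit. Diving costs $(1+\gamma)\mu>v$, so waiting is optimal.

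Put $g=(v-\mu)/4$ and suppose $n\le gN/\mu$. At most $n$ of the $x_j$ have nonzero learned value, and each value is at most $c_{i-1}$. The target for *dive* thus lies in $[0,2c_{i-1}]$ and has conditional mean at most $\mu+g$. Suppose also $\alpha\le g^2/(4c_{i-1}^2\ln n)$. Azuma–Hoeffding and a union bound over the at most $n$ dives show that, with probability at least $1-1/n$,
$$Q_t(s_0,\textit{dive})\le\mu+2g=v-2g\quad\text{for all }t.$$

Until this bound is violated, *wait* is played only when its Q-value equals $V_t(s_0)$ and is at most $v-2g$. By (7), each such play raises that value by at least $2\alpha g/H$ in expectation. The value stays in $[0,Hc_i]$, so there are at most $H^2c_i/(2\alpha g)$ such plays in expectation.

Hence at least $n-1-H^2c_i/(2\alpha g)$ episodes begin with a dive, in expectation. Each descends with probability $p$. A sufficiently small $\kappa$ gives both parts. ∎

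For the comparison after the theorem, note that above the threshold every dive is a mistake. An episode is therefore unflawed and failed with probability at most $(1-u)^L$, and Theorem 4.1 bounds the flawed episodes.

## Appendix D: Proof of Theorem 5.1

Take a complete binary tree of depth $d$, with depth $j$ in tier $j+2$, so the leaves are goals. At each internal node, two actions lead to the children. The third leads to a terminal pit in tier $1$.

We claim that the learned value of a depth-$j$ node after $t$ visits is a nondecreasing function $U_j(t)$, independent of the node and of tie-breaking. At depth $d-1$ this holds with $U_{d-1}=0$.

At depth $j\le d-2$, the Q-value of either child action after $t$ plays is $F(t)$, where $F(0)=0$ and
$$F(t+1)=(1-\alpha)F(t)+\alpha\big(c_{j+3}+\gamma U_{j+1}(t)\big).$$
The targets are positive and nondecreasing, and $\alpha<1$. So $F$ stays below its target and is strictly increasing. The pit action has the strictly increasing values $(1-(1-\alpha)^t)c_1$.

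Greedy selection merges these three sequences in sorted order. After $t$ visits, the node's value is the $(t+1)$-st term of the merge, which proves the claim. The merge also shows that the play counts of the two child actions differ by at most one. In $n$ episodes, a node at depth $j\le d-1$ is therefore visited at most $\lceil n/2^j\rceil$ times.

**(a)** If $n\le2^{d-1}$, nodes at depth $d-1$ are visited at most once. Call a node *heavy* if at least three successful episodes pass through it, and let $h$ be the number of heavy nodes.

At a heavy node, tried actions have positive Q-values and untried ones have value zero. Its pit action has therefore been tried, so the number of failures $f$ is at least $h$. There are at most $h+1$ maximal subtrees with no heavy node, and each receives at most two successful episodes. Thus $n\le f+2(h+1)\le3f+2$.

**(b)** In the first $2^j$ episodes, every internal node of depth at least $j$ is visited at most once. On a first visit, the pit is chosen with probability $1/3$. The probability of any success is at most $2^j(2/3)^{d-j}\le(8/9)^j$. ∎

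## Appendix E: Proofs of Theorem 5.3 and Proposition 5.4

The *local problem* of tier $i$ has states $K\cap S_i$ and allows only safe actions. It has discount $\gamma$, step cost $\xi(s,a)+\mathbf 1\{s'\in S_i\}$, and it ends on ascent. Let $q,w$ be its optimal action and state values.

Let $\pi^\circ$ be greedy for $q$ in every tier, with ties broken by a fixed order. Its restriction to a tier depends only on the jitter of that tier. Call $s$ *tied* if some safe $a\ne\pi^\circ(s)$ has $q(s,a)\le w(s)+2\varepsilon$.

The next lemma bounds the chance of meeting a tied state. The difficulty is that the trajectory and the ties depend on the same random numbers.

**Lemma E.1** (Isolation along a trajectory). *Start $\pi^\circ$ at a fixed $x\in K\cap S_i$, and suppose $H\ge2$. The probability, over $\xi$ and the transitions, that it visits a tied state of tier $i$ within $H$ steps is at most $8\varepsilon AH$.*

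*Proof.* For $s\in K\cap S_i$, let $\tau_s$ be its hitting time and put $h_s=\mathbb E[\gamma^{\tau_s}\mid\xi]$, with $\gamma^\infty=0$. Distinct states have distinct finite hitting times, so $\sum_sh_s\le H$.

Fix $s$ and a safe action $a$. Let $E_a$ be the event that $\pi^\circ(s)\ne a$ and $q(s,a)\le w(s)+2\varepsilon$. We claim
$$\mathbb E[h_s\mathbf 1_{E_a}]\le2\varepsilon\,\mathbb E[h_s].\tag{8}$$
If $a$ is the only safe action at $s$, then $E_a$ is empty. Otherwise, condition on all jitter except $y=\xi(s,a)$.

Delete $a$ at $s$. In the resulting problem, let $w^-$ be the optimal values, $\pi^-$ the greedy policy, and $h^-$ its discounted probability of hitting $s$ from $x$. None of these depends on $y$. Set
$$y_0=w^-(s)-\mathbb E\big[\mathbf 1\{s'\in S_i\}(1+\gamma w^-(s'))\mid s,a\big].$$

If $y>y_0$, then $w^-$ solves the Bellman equation of the full local problem. Hence $\pi^\circ=\pi^-$, $h_s=h^-$, and $q(s,a)-w(s)=y-y_0$.

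If $y<y_0$, then $w\le w^-$ gives $w(s)\le q(s,a)<w^-(s)$. So $\pi^\circ(s)=a$, and $E_a$ does not occur. We show that $h_s\ge h^-$ in this case.

Let $F^\circ$ and $F^-$ be the expected discounted costs that $\pi^\circ$ and $\pi^-$ incur from $x$ before hitting $s$. In the full problem, $\pi^\circ$ is at least as good as following $\pi^-$ until $s$ and then switching to $\pi^\circ$. In the deleted problem, $\pi^-$ is at least as good as following $\pi^\circ$ until $s$ and then switching to $\pi^-$. Thus
$$F^\circ+h_sw(s)\le F^-+h^-w(s),\qquad F^-+h^-w^-(s)\le F^\circ+h_sw^-(s).$$
Adding gives $(h_s-h^-)(w^-(s)-w(s))\ge0$, so $h_s\ge h^-$.

Outside the null event $y=y_0$, we have shown that $h_s\ge h^-$ always, and that $E_a$ implies both $h_s=h^-$ and $y\in(y_0,y_0+2\varepsilon]$. Integrating over $y$ proves (8).

Summing (8) over $a$ and $s$ gives $\mathbb E\sum_{s\text{ tied}}\gamma^{\tau_s}\le2\varepsilon AH$. Since $\gamma^H\ge1/4$, Markov's inequality completes the proof. ∎

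*Proof of Theorem 5.3.* The assumption on $\rho$ gives (2) and $B/\rho\le\theta$. On safe pairs of tier $i$, $Q^*/c_i$ is the optimal value of the local problem with an additional payment on ascent. That payment is $(c(s')+\gamma V^*(s'))/c_i$, which lies in $[0,\theta]$ by (3). Hence
$$q(s,a)\le Q^*(s,a)/c_i\le q(s,a)+\theta.$$
Since $\theta<\varepsilon$, the policy $\pi^\circ$ never makes an $\varepsilon$-mistake. At an untied state, every other action is an $\varepsilon$-mistake.

Call a trajectory of $\pi^\circ$ from $s_0$ *good* if it leaves each non-goal tier it enters within $H$ steps and meets no tied state. By Lemma A.3 and Markov's inequality on blocks of $12D$ steps, it overstays in a given tier with probability at most
$$2^{-\lfloor H/(12D)\rfloor}\le\delta/(2k).$$
Whether and where it enters a tier is independent of that tier's jitter. By Lemma E.1, it meets a tied state of that tier within $H$ steps with probability at most $8\varepsilon AH=\delta/(2k)$. So the trajectory is good with probability at least $1-\delta$. A good trajectory reaches a goal within $kH\le L$ steps.

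Now condition on $\xi$ and put $X=X(\pi^\circ)$, so $|X|\le W$. A safe transition can leave $X$ only by ascending, and $B/\rho\le\theta$, so $X$ is closed. By Lemmas A.1 and A.2, the expected number of episodes with a mistake in $X$ during their first $L$ steps is $O(WAH^3/(\alpha\varepsilon^2))$.

Couple each episode with a fresh trajectory of $\pi^\circ$, using the same transitions while their actions agree. If that trajectory is good, it stays at untied states of $X$ until it reaches a goal. The learner then either follows it to the goal or makes a mistake in $X$ within $L$ steps. Trajectories that are not good add at most $\delta n$ failures in expectation. ∎

*Proof of Proposition 5.4.* Put $s_0$ and $W-1$ further states in tier $2$. Both actions at $s_0$ lead to a uniformly random one of the further states. At each of these, an independently and uniformly chosen action leads to the goal, and the other leads to a terminal pit in tier $1$.

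In each of the first $(W-1)/2$ episodes, the learner meets an unseen state with probability at least $1/2$. It then fails with probability $1/2$. Some fixed choice of actions attains this average. ∎

## Appendix F: Proofs of Corollaries 6.1 and 6.2

*Proof of Corollary 6.1.* Safe targets in the core are at most $B\le\rho$ in the stored units, so the cap does not affect them. A capped descending target equals $\rho\ge(B+\varepsilon)/p$, so it still dominates $Y_j/c$ in Lemma A.2.

Rounding down preserves (3) and the bound on the increase from one update. The mesh is $\alpha\eta/2$, so the accumulated rounding error in (4) or (5) is at most
$$\frac{\alpha\eta c}{2}\sum_{j\ge0}(1-\alpha)^j=\frac{\eta c}{2}.$$
The concentration step used only the other $\eta c/2$. Thus (4), (5), and everything derived from them still hold. Entries lie in $[0,\rho]$, so each takes at most $1+2\rho/(\alpha\eta)$ values. ∎

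*Proof of Corollary 6.2.* RMAX gives cost-to-go $0$ to a pair until it has been played $m$ times. It then treats the pair as *known*, freezes its empirical successor distribution, and solves the empirical model exactly. The bounds (3) hold in that model too. It suffices to show that RMAX is $m$-settling on any fixed closed $X$ with $|X|\le M$.

Merge all successors outside $X$ into one outcome. Apply Hoeffding's inequality with a union bound over pairs and sets of outcomes. With probability at least $1-1/T$, every known pair at a state of $X$ satisfies the following:

- if it is safe, its empirical distribution is within $\theta/B$ of the truth in total variation;
- if it is unsafe, its empirical descent probability exceeds $pB/(B+\varepsilon)$.

A known unsafe pair then has $Q_t>Bc(s)$ and is never played.

For a known safe pair $z$, the function $c+\gamma V_t$ lies in $[0,Bc(s)]$ on all successors, and in $[0,\theta c(s)]$ on those outside $X$. Hence $|Q_t(z)-\mathcal TV_t(z)|\le2\theta c(s)$. Playing $z$ leaves the table unchanged, so the step is quiet. This proves (N).

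Finally, let $\Delta=\max_{s\in X}(V_t(s)-V^*(s))/c(s)$, and suppose $\Delta>0$. At a maximizing state $V_t>0$, so an optimal action is known, and it is safe. The preceding estimate and closedness give $\Delta\le\gamma\Delta+3\theta$. Thus $\Delta\le3\theta H<\varepsilon/4$, which proves (O). ∎
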